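# A short convergence proof for the hybrid spectral gradient method with controlled half steps

Claude

*Autonomous unpublished manuscript*

**Abstract** La Cruz and Noguera state that their hybrid spectral gradient method drives the gradient of a continuously differentiable function to zero when a certain level set is compact. Their proof uses a descent inequality that one branch of the algorithm, an untested half step, can violate. We give a two-paragraph proof of the theorem under a condition weaker than that inequality: a half step may raise the objective by at most the tolerance of the line search. The proof expands the objective at a single point and does not use the mean value theorem. A smooth example shows that the theorem is false if half steps are left unrestricted. The condition can be enforced by one comparison, and it can be dropped when the gradient is globally Lipschitz.

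**Keywords** Unconstrained minimization · Barzilai–Borwein method · Nonmonotone line search · Global convergence

**Mathematics Subject Classification** 65K10 · 90C30 · 90C59

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. This note concerns an iterative method for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

The gradient method of Barzilai and Borwein [1] takes its step length from a secant approximation of the curvature, and Raydan [10] globalized it with a nonmonotone line search. The hybrid spectral gradient (HSG) method of La Cruz and Noguera [6] uses instead a line search with summable tolerances $\eta_k$, of the kind found in [5,7], and follows it with a genetic algorithm (GA). Their main result [6, Theorem 2.1] states that $\nabla f(x_k)\to0$ if a certain level set $\Omega_0$ is compact.

The proof in [6] follows the usual pattern for backtracking methods, also found in [2, Proposition 1.2.1] and [4, Proposition 3.5]. It distinguishes cases according to whether the step lengths approach zero, returns to the last rejected trial, applies the mean value theorem there, and passes to the limit. Alternatively, one can bound the steps from below uniformly on compact sets without stationary points, as Truong and Nguyen do for the Armijo rule [11, Lemma 3.1]. The short analysis of Grapiglia and Sachs [3] allows summable tolerances but requires a Lipschitz gradient.

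Our aim is a proof that needs no case distinction on the step lengths, no mean value theorem and no uniform estimate of a Taylor remainder. At a nonstationary point, the definition of the derivative provides a compact interval of acceptable steps. Continuity keeps this interval acceptable at nearby points, and backtracking cannot jump over it.

The ingredients have precedents. Testing a fixed step at a limit point and transferring the result by continuity is an idea of Polak [9]. The closest work we know is that of Olikier and Waldspurger [8, Sect. 5.1], who use an interval of steps $[\alpha,\alpha/\beta]$ for projected gradient descent, together with a remainder estimate at nearby points. Here the continuity of one explicit function replaces that estimate.

The statement itself needs a correction. **As printed, Theorem 2.1 of [6] is false.** Its proof relies on a descent inequality, asserted without proof in [6, Remark 2(ii)], that can fail when the algorithm takes a half step. We prove the theorem for every run whose half steps satisfy $f(x_{k+1})\le f(x_k)+\eta_k$. This includes every run for which the asserted inequality holds, and no further hypothesis on $f$ is added.

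Section 2 recalls the method and gives the proof. Section 3 contains the counterexample and treats unrestricted half steps under a Lipschitz assumption. Section 4 closes with some comments.

## 2 Hybrid spectral gradient method

We restate the method in Sect. 2.1 and prove its convergence in Sect. 2.2. Throughout, $g_k=\nabla f(x_k)$ and $\|\cdot\|$ is the Euclidean norm.

### 2.1 The HSG algorithm

The following is Algorithm 2 of [6], except that $\lambda_k$ always denotes the step accepted by the line search.

**Algorithm 1 (HSG)** The data are $x_0\in\mathbb R^n$, $\alpha_0\in\mathbb R$, $\gamma,\epsilon\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $\delta,r>0$, positive integers $N,G$, and positive numbers $\eta_k$ with $\sum_k\eta_k<\eta<\infty$. For $k=0,1,\dots$, as long as $g_k\neq0$:

1. Set $t=1/\alpha_k$ if $\epsilon<\alpha_k<1/\epsilon$, and $t=1/\delta$ otherwise.
2. Multiply $t$ by factors chosen in $[\sigma_1,\sigma_2]$ until it passes the test
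$$f(x_k-tg_k)\le f(x_k)+\eta_k-\gamma t^2\|g_k\|^2. \tag{2}$$
Set $\lambda_k=t$ and $z_k=x_k-\lambda_kg_k$.
3. Draw $N$ points from the box $\|z-z_k\|_\infty\le r$, run the GA for $G$ generations, and let $w_k$ be the best final individual.
4. If $f(w_k)<f(z_k)$, set $x_{k+1}=w_k$. Otherwise, if $f(x_k)<f(z_k)$, take the *half step* $x_{k+1}=x_k-\frac12\lambda_kg_k$. In the remaining case set $x_{k+1}=z_k$.
5. Set $\alpha_{k+1}=-g_k^T(g_{k+1}-g_k)/(\mu_k\|g_k\|^2)$, where $\mu_k=\lambda_k/2$ after a half step and $\mu_k=\lambda_k$ otherwise.

**Remark 1**

(i) Step 2 terminates because $f$ is continuous and $\eta_k>0$. Its first trial is at least $t_0=\min\{\epsilon,1/\delta\}$. A finite run ends at a stationary point, so we consider only infinite runs.

(ii) The value of $f$ at a half step is never tested. We call a run *controlled* if

$$f(x_{k+1})\le f(x_k)+\eta_k\quad\text{at every half step.} \tag{3}$$

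Inequality (9) of [6], on which the proof there rests, reads $f(x_{k+1})\le f(x_k)+\eta_k-\gamma\mu_k^2\|g_k\|^2$ for all $k$. It implies (3).

### 2.2 Convergence analysis

As in [6], let

$$\Omega_0=\{x\in\mathbb R^n: f(x)\le f(x_0)+\eta\}.$$

We begin with a telescoping sum.

**Proposition 2.1** *If $\Omega_0$ is compact, then every controlled run stays in $\Omega_0$ and satisfies $\lambda_k\|g_k\|\to0$.*

*Proof* Put $\Delta_k=f(x_k)+\eta_k-f(x_{k+1})$. At a half step, $\Delta_k\ge0$ by (3), and $f(x_k)<f(z_k)$ turns (2) into $\gamma\lambda_k^2\|g_k\|^2<\eta_k$. At any other step $f(x_{k+1})\le f(z_k)$, so (2) gives $\gamma\lambda_k^2\|g_k\|^2\le\Delta_k$. Thus every $\Delta_k$ is nonnegative, and

$$f(x_m)+\sum_{k<m}\Delta_k=f(x_0)+\sum_{k<m}\eta_k\le f(x_0)+\eta .$$

Hence $x_m\in\Omega_0$ for all $m$, and $\sum_k\Delta_k<\infty$ because $f$ is bounded on $\Omega_0$. Therefore $\gamma\lambda_k^2\|g_k\|^2\le\Delta_k+\eta_k\to0$. □

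The main theorem follows because $\lambda_k$ cannot be small near a nonstationary point.

**Theorem 2.1** *Let $f$ be continuously differentiable and $\Omega_0$ compact. Then every controlled run of Algorithm 1 satisfies*

$$\lim_{k\to\infty}\nabla f(x_k)=0 .$$

*Proof* Otherwise, since the iterates lie in $\Omega_0$, a subsequence converges to a point $x_*$ with $\nabla f(x_*)\ne0$. The function

$$\psi(x,t)=f(x)-f(x-t\nabla f(x))-\gamma t^2\|\nabla f(x)\|^2$$

is continuous, and $t$ passes (2) whenever $\psi(x_k,t)\ge0$. Since $\psi(x_*,t)=t\|\nabla f(x_*)\|^2+o(t)$, there is $\tau\in(0,t_0]$ such that $\psi(x_*,\cdot)>0$ on $W=[\sigma_1\tau,\tau]$. As $W$ is compact, $\psi(x,\cdot)>0$ on $W$ for all $x$ near $x_*$. For $x_k$ near $x_*$, the line search starts at or above $\tau$, stops if it enters $W$, and cannot jump over $W$ because each factor is at least $\sigma_1$. So $\lambda_k\ge\sigma_1\tau$ for all large $k$ in the subsequence. Along it $\|g_k\|\to\|\nabla f(x_*)\|>0$, which contradicts $\lambda_k\|g_k\|\to0$. □

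**Remark 2**

(i) Suppose that Step 4 takes $x_{k+1}=z_k$ whenever the half step would violate (3). Both proofs apply unchanged. With this safeguard, the theorem of [6] holds for every run under exactly its stated hypotheses. Only a discarded half step costs an extra function evaluation, since the next line search needs $f(x_{k+1})$ anyway.

(ii) If $f$ is quasiconvex, every run is controlled without the safeguard. Indeed, a half step then satisfies $f(x_{k+1})\le\max\{f(x_k),f(z_k)\}\le f(x_k)+\eta_k$.

## 3 Unrestricted half steps

This section concerns Algorithm 1 as printed in [6], with no safeguard and without assuming (3).

### 3.1 A counterexample

A single half step can leave $\Omega_0$ for good. To show that this does not depend on an improbable outcome of the GA, we take $N=1$ and draw the individual uniformly from the box. The GA of [6] keeps the best individual and creates $N-1$ new ones in each generation. Hence $w_k=z_k+u_k$, with $u_k$ uniform on $[-r,r]$ when $n=1$.

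**Proposition 3.1** *Let $n=N=1$, $r>0$ and $0<q<1$. There are $f\in C^\infty(\mathbb R)$ and admissible data such that $\Omega_0$ is compact and, with probability at least $1-q$, Algorithm 1 generates an infinite sequence with $f'(x_k)=-1$ for all $k$.*

*Proof* For $j\ge0$ and $2^j\le k<2^{j+1}$, set

$$p_k=j+(k-2^j)2^{-j},\qquad \eta_k=4^{-j}.$$

Then $p_{k+1}=p_k+2^{-j}$. The set $D=\{p_1,p_2,\dots\}=\{0,1,\frac32,2,\frac94,\dots\}$ contains every multiple of $2^{-j}$ that is at least $j$. Take $\eta_0=1$, so that $\sum_k\eta_k=3$, and let $\eta=4$. Let $x_0=-\frac12$, $\alpha_0=\delta=1$, $\gamma=\epsilon=\sigma_2=\frac12$ and $\sigma_1=\frac14$, and always backtrack by the factor $\frac12$.

Around the points $p$ of $D\cup\{-\frac12,\frac12\}$ choose pairwise disjoint open intervals $I_p$ of length less than 1. Let $\beta_p:\mathbb R\to[0,1]$ be smooth, supported in $I_p$ and equal to 1 near $p$. Put $v_{-1/2}=0$, $v_{1/2}=\frac14$ and $v_p=5$ for $p\in D$, and define

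$$f(x)=6+\sum_p\beta_p(x)\bigl(v_p-(x-p)-6\bigr).$$

The sum is locally finite, so $f$ is smooth, with $f(p)=v_p$ and $f'(p)=-1$. Outside the intervals $f=6$. On $I_p$ with $p\in D$, the value $f(x)$ is a convex combination of $6$ and $5-(x-p)>4$. Thus $\Omega_0=\{f\le4\}$ is a closed subset of $I_{-1/2}\cup I_{1/2}$, and is compact.

Let $c_0=\frac12$ and $c_k=p_{k+1}$ for $k\ge1$. Since $c_k\to\infty$, the number $m_p$ of indices $k$ with $|c_k-p|\le r+1$ is finite. Choose the intervals so short that $\sum_p m_p|I_p|\le2rq$. By the union bound, with probability at least $1-q$ no point $c_k+u_k$ lies in any $I_p$, so that $f(c_k+u_k)=6$ for all $k$. We follow the algorithm on this event.

For $k=0$, the trial $t=1$ passes (2), because $\frac14\le0+1-\frac12$. Hence $z_0=c_0$ and $f(x_0)<f(z_0)<f(w_0)$. The algorithm takes the half step to $x_1=0=p_1$.

Now suppose that $x_k=p_k$ and $g_{k-1}=g_k=-1$, with $2^j\le k<2^{j+1}$. Then $\alpha_k=0$, so the trials are $1,\frac12,\frac14,\dots$. For $0\le i\le j$ the point $p_k+2^{-i}$ lies in $D$, and (2) reads

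$$5\le5+4^{-j}-\tfrac12\,4^{-i}.$$

This fails for $i<j$ and holds for $i=j$. Thus $z_k=p_{k+1}=c_k$ and $f(x_k)=f(z_k)<f(w_k)$, so $x_{k+1}=p_{k+1}$ and $g_{k+1}=-1$. Induction completes the proof. □

Here $f(x_1)=5>f(x_0)+\eta$, so the example also refutes Remark 2(ii) and Proposition 2.1 of [6].

### 3.2 Lipschitz gradients

With more regularity, the increases caused by half steps are summable and (3) is unnecessary.

**Proposition 3.2** *Let $\Omega_0$ be compact, and let $\nabla f$ be Lipschitz with constant $L$ on a convex set containing all iterates and trial points of a run of Algorithm 1. Then $\sum_k\|g_k\|^2<\infty$.*

*Proof* Integrating $\nabla f$ along the search segment gives

$$f(x_k-tg_k)\le f(x_k)-t\|g_k\|^2+\tfrac L2t^2\|g_k\|^2 \tag{4}$$

for all $t$ between 0 and the first trial. So every trial $t\le\tau=\min\{t_0,(\gamma+L/2)^{-1}\}$ passes (2), and $\lambda_k\ge\sigma_1\tau$. At a half step, (4) gives $f(x_{k+1})\le f(x_k)+\frac L8\lambda_k^2\|g_k\|^2$, while (2) gives $\gamma\lambda_k^2\|g_k\|^2<\eta_k$. Therefore

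$$f(x_{k+1})+\gamma\lambda_k^2\|g_k\|^2\le f(x_k)+\Bigl(1+\frac{L}{8\gamma}\Bigr)\eta_k .$$

At the other steps this inequality follows directly from (2). The minimum of $f$ on $\Omega_0$ is a global minimum, so summing over $k$ and using $\lambda_k\ge\sigma_1\tau$ proves the claim. □

The Lipschitz hypothesis holds if $\nabla f$ is globally Lipschitz. It also holds if $\nabla f$ is locally Lipschitz and the iterates are bounded, since no trial step exceeds $\max\{1/\epsilon,1/\delta\}$. By Proposition 3.1, local Lipschitz continuity alone is not enough.

## 4 Final remarks

The convergence of controlled HSG runs rests on a telescoping sum and on an interval of steps that backtracking cannot skip. The argument uses nothing about the GA, and it uses the spectral step only through the lower bound $t_0$. It therefore also covers the variable $\delta\le1$ of the implementation in [6].

The theorem of [6] cannot be proved for unrestricted half steps, but the safeguard of Remark 2(i) restores it in full. We make no claim about bounded, uncontrolled runs when $\nabla f$ is merely continuous.
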